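# Weakly convex integer programming of fixed degree is in NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial is weakly convex if it is the sum of a convex polynomial and an arbitrary quadratic. We ask whether a polynomial, promised to be weakly convex, takes a value at most $K$ at a mixed-integer point of a rational polyhedron. We assume that the degree is fixed, or else that exponents are written in unary and the input includes a bound on the negative curvature. If the continuous variables occur only in terms of degree at most two, we show that every yes-instance has a rational solution of polynomial length, so the problem is **NP**-complete. This extends the theorems of Vavasis and of Del Pia, Dey and Molinaro beyond degree two. With no restriction on the continuous variables, a finite infimum is still attained at a point of singly exponential norm. Both conclusions fail if the negative curvature may grow like $|\mathbf x|^\epsilon$, for any $\epsilon>0$.

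## 1 Weakly convex programming is NP-hard

The data of our problem are a polynomial $f$ in $n$ variables of degree at most $d$, a matrix $A$ and a vector $\mathbf b$, all with integer coefficients, and a set $J\subseteq\{1,\dots,n\}$. The task is to

$$\begin{array}{rl}\text{minimize}& f(\mathbf x)\\ \text{subject to}& A\mathbf x\ge \mathbf b,\\ & x_j\in\mathbb Z\ \text{ for } j\in J.\end{array}$$

We write $X\subseteq\mathbb R^n$ for the feasible set, which may be unbounded. The objective is assumed to be *weakly convex*: for some integer $\rho\ge0$,

$$\nabla^2f(\mathbf x)\succeq-\rho I\qquad\text{for all }\mathbf x\in\mathbb R^n. \tag{1}$$

Equivalently, $f$ is a convex polynomial plus a quadratic. Examples are all quadratics, all convex polynomials, and any quadratic plus a sum of double-well terms $((\mathbf a_i^T\mathbf x)^2-1)^2$.

The polynomial is given as a list of monomials, with coefficients in binary and exponents in unary. Until Section 5 we work under either one of the following conventions.

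* **(F)** The degree bound $d$ is a fixed constant. Nothing is assumed about the size of $\rho$.
* **(G)** The degree is arbitrary, and a valid $\rho$ is given in binary as part of the input.

The decision problem WCP has a rational number $K$ as a further input, and asks whether $f(\mathbf x)\le K$ for some $\mathbf x\in X$. We write WCP$_2$ for the case in which the continuous variables occur only in monomials of degree at most two. This case includes all pure integer instances, all quadratic programs and all mixed-integer quadratic programs.

Condition (1) is a promise. A quartic form satisfies it only if it is convex, and testing that is **NP**-hard (Ahmadi et al. [2013]). Our certificate, however, is simply a point $\mathbf x\in X$ with $f(\mathbf x)\le K$, so it is sound even when the promise fails. On any efficiently recognizable family of instances satisfying the promise, we obtain a language in **NP** in the ordinary sense.

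Vavasis [1990] proved that quadratic programming is in **NP**. His argument also recovers the theorem of Frank and Wolfe [1956] that a finite infimum is attained. Del Pia, Dey and Molinaro [2017] extended **NP** membership to mixed-integer quadratic programming.

A separate line of work allows higher degree but requires convexity. Solution bounds for convex Diophantine inequalities go back to Tarasov and Khachiyan [1980], and attainment for convex polynomials is treated by Belousov and Klatte [2002]. Slot, Steurer and Wiedmer [2025] proved that a convex polynomial of any degree, if bounded below on a nonempty polyhedron, has a minimizer of singly exponential norm.

Without convexity, difficulties begin in degree three. All real solutions may be irrational (Bienstock, Del Pia and Hildebrand [2023]). All integer minimizers may have exponentially many digits, even with three variables, although that case has succinct certificates of another kind (Ari, Del Pia and Hildebrand [2026]).

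We prove that WCP$_2$ is in **NP** (Theorem 1), and that every feasible weakly convex program has either a minimizer of singly exponential norm or a descent ray of polynomial length (Theorem 2). These statements contain the two **NP** membership theorems above and the bound of Slot, Steurer and Wiedmer. Those results do not combine directly, because the quadratic may tend to $-\infty$ along directions in which the convex part tends to $+\infty$. Sections 2 and 3 compare the two rates. Theorems 3 and 4 show the limits of the hypotheses.

Hardness is inherited. A quadratic satisfies (1) with $\rho$ equal to twice the sum of the absolute values of its coefficients, and quadratic programming is **NP**-hard by Sahni [1974]. Hence WCP$_2$ is **NP**-hard under (G), and under (F) for each $d\ge2$.

Let $L$ be the input length. A rational number, vector or matrix is *short* if its length is bounded by a polynomial in $L$. A number is *moderate* if it lies between $1$ and $2^{\mathrm{poly}(L)}$. These polynomials are independent of the instance, though under (F) they may depend on $d$. The letters $M,M_1,M_2,\dots$ denote moderate numbers, and $|\cdot|$ is the Euclidean norm. We use three known facts.

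* **(A)** A quadratic program with short data that attains its minimum has a short minimizer (Vavasis [1990, Section 2]).
* **(B)** A pointed cone in $\mathbb R^n$ defined by a short linear system is generated by short integer vectors. Each of its points is a nonnegative combination of at most $n$ of them (Schrijver [1986, Chapters 7 and 10]).
* **(C)** The mixed-integer points of a pointed polyhedron with short data form a finite union of sets, each of which is a polytope with short vertices plus the nonnegative integer combinations of some short integer vectors (Del Pia, Dey and Molinaro [2017], Proposition 4 of the arXiv version).

By (C), such a mixed-integer set has a short point if it is nonempty. Moreover, a short affine function that is negative somewhere on the set is negative at a short point of the set. Indeed, either it is negative at one of the vertices, or it decreases along one of the integer vectors, and then we add a short multiple of that vector to a vertex.

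## 2 Growth of the terms of degree three and higher

We may take $d\ge3$. Let $f_k$ be the homogeneous part of $f$ of degree $k$, and write

$$f=Q+p,\qquad Q=f_0+f_1+f_2,\qquad p=f_3+\dots+f_d.$$

The goal of this section is to show that $p$ is constant along a rational subspace and grows at least cubically away from it, with moderate constants.

The *weight* of a polynomial is the sum of the absolute values of its coefficients. Let $\Phi$ be one plus the weight of $f$. Call a real polynomial *admissible* if it is convex, nonnegative, zero at the origin, and of degree at most $d$. Put $\rho'=\rho+\Phi$ and

$$g(\mathbf x)=p(\mathbf x)+\rho'|\mathbf x|^2 .$$

By (1), $g$ is convex. Its value and gradient vanish at the origin, so it is admissible. Under (F) the number $\rho'$ need not be moderate, and it will not enter our final estimates.

**Claim 1.** *Let $\kappa=(d+1)(4d)^d$. An admissible $G$ with homogeneous parts $G_k$ satisfies*

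$$|G_k(\mathbf x)|\le\kappa\, G(\mathbf x),\qquad G(\mathbf x\pm\mathbf y)\le\kappa\,(G(\mathbf x)+G(\mathbf y)).$$

PROOF. For $0\le t\le1$ we have $0\le G(t\mathbf x)\le G(\mathbf x)$. Lagrange interpolation at $t=0,1/d,\dots,1$ gives $\sum_k|G_k(\mathbf x)|\le(d+1)(2d)^dG(\mathbf x)$. This proves the first inequality, and also $G(\pm2\mathbf x)\le\kappa G(\mathbf x)$. The second follows from $G(\mathbf x\pm\mathbf y)\le\frac12G(2\mathbf x)+\frac12G(\pm2\mathbf y)$. ∎

We now sort directions by their rate of growth. For $2\le k\le d$ define

$$V_k=\{\mathbf v\in\mathbb R^n: f_j(\mathbf v)=0\text{ for all }j>k\}.$$

A vector $\mathbf v$ is in $V_k$ exactly when $g(t\mathbf v)=O(|t|^k)$ as $|t|\to\infty$. By Claim 1, therefore, $V_2\subseteq\dots\subseteq V_d=\mathbb R^n$ are linear subspaces. Subspaces along which a convex polynomial is constant or linear are a familiar tool; see Bank and Mandel [1988] and Slot, Steurer and Wiedmer [2025]. Here we need the whole chain, with bounds that stay moderate as we descend it.

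**Claim 2.** *We have $p(\mathbf x+\mathbf v)=p(\mathbf x)$ for all $\mathbf x\in\mathbb R^n$ and $\mathbf v\in V_2$. Moreover, $V_2=\ker C$ for a short integer matrix $C$.*

PROOF. Let $\mathbf v\in V_2$. By Claim 1,

$$0\le g(\mathbf x+t\mathbf v)\le\kappa\,(g(\mathbf x)+\rho't^2|\mathbf v|^2).$$

Hence $g(\mathbf x+t\mathbf v)=g(\mathbf x)+t\beta(\mathbf x)+t^2\alpha(\mathbf x)$ for polynomials $\alpha,\beta$, and $0\le\alpha\le\kappa\rho'|\mathbf v|^2$. A bounded polynomial is constant, so $\alpha$ is constant. Then $g+t\beta$ is convex for every real $t$, which forces $\beta=\mathbf v^T\nabla g$ to be affine. Thus $\mathbf v^T\nabla p$ is affine. It has no terms of degree below two, so it is zero.

Conversely, if $\mathbf v^T\nabla p$ is the zero polynomial, then $p(t\mathbf v)=0$ for all $t$, and $\mathbf v\in V_2$. Setting each coefficient of $\mathbf v^T\nabla p$ to zero gives the system $C\mathbf v=\mathbf 0$. ∎

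For $3\le k\le d$ let $W_k=V_k\cap V_{k-1}^\perp$, and let $\mathbf x^{(k)}$ be the orthogonal projection of $\mathbf x$ onto $W_k$.

**Claim 3.** *Let $\Gamma=(n\Phi)^{2n}$. For $3\le k\le d$ and $\mathbf x\in V_k$,*

$$f_k(\mathbf x)=f_k(\mathbf x^{(k)})\ge\Gamma^{-k}|\mathbf x^{(k)}|^k .$$

PROOF. On $V_k$ we have $f_k(\mathbf x)=\lim_{t\to+\infty}g(t\mathbf x)/t^k$. So $f_k$ is convex and nonnegative there, and a nonnegative form is even. It follows that $f_k^{1/k}$, the gauge of the symmetric convex set $\{f_k\le1\}$, is a seminorm on $V_k$. Its kernel is $V_{k-1}$. A seminorm is unchanged by translation along its kernel, which proves the equality in the claim. It also shows that

$$V_{k-1}=\{\mathbf v\in V_k:\ \mathbf v^T\nabla f_k(\mathbf w)=0\text{ for all }\mathbf w\in V_k\}.$$

If $V_k$ is a rational subspace, it suffices to use rational $\mathbf w$ here, and then $V_{k-1}$ is rational too. So every $V_k$ is rational.

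Let $\Delta_k\ge1$ be the covolume in $V_k$ of the lattice $V_k\cap\mathbb Z^n$, with the zero lattice having covolume one. Suppose $r=\dim W_k>0$. The projection of $V_k\cap\mathbb Z^n$ onto $W_k$ is a lattice of covolume $\Delta_k/\Delta_{k-1}$. By the equality just proved, $f_k$ is a positive integer at each nonzero point of this lattice. Minkowski's convex body theorem, applied to $S=\{\mathbf w\in W_k:f_k(\mathbf w)<1\}$, gives

$$\operatorname{vol}S\le2^r\Delta_k/\Delta_{k-1}. \tag{2}$$

We use (2) twice. First, $S$ contains the open ball of radius $1/\Phi$ about the origin, and hence an open cube of side $2/(n\Phi)$. Therefore $\Delta_{k-1}\le(n\Phi)^r\Delta_k$, which is also true when $r=0$. Since $\Delta_d=1$ and the dimensions $r$ add up to at most $n$, every $\Delta_k$ is at most $(n\Phi)^n$.

Second, let $\mathbf w\in S$ be nonzero. Then $S$ contains the double pyramid with apexes $\pm\mathbf w$ over an $(r-1)$-dimensional open cube of side $2/(n\Phi)$ orthogonal to $\mathbf w$. By (2),

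$$\frac{2|\mathbf w|}{r}\Big(\frac2{n\Phi}\Big)^{r-1}\le2^r(n\Phi)^n .$$

Thus $|\mathbf w|\le\Gamma$ on $S$, and the inequality in the claim follows by homogeneity. ∎

**Claim 4.** *Under either (F) or (G), there is a moderate $M$ such that*

$$p(\mathbf x)\ge\|C\mathbf x\|_1^3/M-M\qquad\text{for all }\mathbf x\in\mathbb R^n .$$

PROOF. By Claim 2 we may assume $\mathbf x\in V_2^\perp$. Put $T=\max_{3\le k\le d}|\mathbf x^{(k)}|^k$.

We begin with an estimate for any admissible $G$, of weight at most $B$ with $B\ge1$, that has the following property.

> $(*)$ For $3\le k\le d$, the restriction of $G$ to $V_k$ has degree at most $k$, and its part of degree $k$ is the restriction of $f_k$.

Let $\mathbf y_k=\mathbf x^{(3)}+\dots+\mathbf x^{(k)}\in V_k$, so that $\mathbf y_d=\mathbf x$. Claims 3 and 1 give

$$|\mathbf x^{(k)}|^k\le\Gamma^df_k(\mathbf y_k)\le\kappa\Gamma^dG(\mathbf y_k).$$

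By $(*)$ we have $G(\mathbf x^{(k)})\le B(1+|\mathbf x^{(k)}|^k)$. Applying Claim 1 to $\mathbf y_{k-1}=\mathbf y_k-\mathbf x^{(k)}$ now gives

$$1+G(\mathbf y_{k-1})\le\Theta\,(1+G(\mathbf y_k)),\qquad\Theta=2\kappa^2B\Gamma^d .$$

Descending from $k=d$, we conclude that

$$T\le\Theta^d(1+G(\mathbf x)). \tag{3}$$

If $B$ is moderate, so is $\Theta^d$.

Under (G), take $G=g$, which satisfies $(*)$ and has weight at most a moderate $B$. When $T\ge1$ we have $|\mathbf x|^2\le dT^{2/3}$, so (3) gives

$$p(\mathbf x)\ge\Theta^{-d}T-1-\rho'dT^{2/3}. \tag{4}$$

Under (F), we remove $\rho'$ by a scaling limit. For $t>0$ and $\mathbf z\in\mathbb R^n$ let $D_t\mathbf z=\sum_{k=3}^dt^{1/k}\mathbf z^{(k)}$, and expand

$$p(D_t\mathbf z)=\sum_\omega t^\omega P_\omega(\mathbf z).$$

The exponents $\omega$ are multiples of $1/d!$. The entries of an orthogonal projection matrix are at most one in absolute value, so the weights of the $P_\omega$ add up to at most $B=(nd)^d\Phi$.

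Fix $\mathbf z$ and let $t\to\infty$. Each $g(t^{1/k}\mathbf z^{(k)})$ is $O(t)$, so $g(D_t\mathbf z)=O(t)$ by Claim 1. Also $|D_t\mathbf z|^2=O(t^{2/3})$. Hence $P_\omega=0$ for $\omega>1$, and

$$P_1(\mathbf z)=\lim_{t\to\infty}g(D_t\mathbf z)/t .$$

As a limit of nonnegative convex functions vanishing at the origin, $P_1$ is admissible. Its part of degree $j$ is the coefficient of $t$ in $f_j(D_t\mathbf z)$. If $\mathbf z\in V_k$, then $D_t\mathbf z\in V_k$, so $f_j(D_t\mathbf z)=0$ for $j>k$, while $f_k(D_t\mathbf z)=tf_k(\mathbf z)$ by Claim 3. Thus $P_1$ satisfies $(*)$, and (3) holds with $G=P_1$.

When $T\ge1$, write $\mathbf x=D_T\mathbf z$ with $\mathbf z=D_{1/T}\mathbf x$. Then $|\mathbf z|\le d$ and $P_1(\mathbf x)=TP_1(\mathbf z)$. Bounding the terms with $\omega<1$ gives

$$p(\mathbf x)\ge\Theta^{-d}T-1-Bd^d\,T^{1-1/d!}. \tag{5}$$

Both (4) and (5) imply $p(\mathbf x)\ge T/E-ET^{1-\eta}$ for $T\ge1$, where $E$ is moderate and $\eta>0$ is a constant. If $T$ exceeds the moderate number $(2E^2)^{1/\eta}$, then

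$$p(\mathbf x)\ge T/(2E)\ge|\mathbf x|^3/(2Ed^3).$$

Otherwise $|\mathbf x|$ and $|p(\mathbf x)|$ have moderate upper bounds. Since $C$ is short, the claim follows. ∎

## 3 The quadratic terms when $C\mathbf x$ is held fixed

On a slice of $X$ where $C\mathbf x$ is constant, $p$ is constant and we are left with a mixed-integer quadratic program. A polynomial bound on the length of its solutions would not be enough for us. It would allow their norm to be a high power of $\|C\mathbf x\|_1$, and then $Q$ could outweigh $p$. We need a bound that is linear in $\|C\mathbf x\|_1$ and holds for irrational slices too. The proof adapts the treatment of recession directions by Del Pia, Dey and Molinaro [2017].

**Claim 5.** *There is a moderate $M'$ for which at least one of the following holds.*

1. *There are a short $\mathbf x\in X$ and a short integer vector $\mathbf r$ with $A\mathbf r\ge\mathbf 0$ and $C\mathbf r=\mathbf 0$ such that $Q(\mathbf x+t\mathbf r)\to-\infty$ as $t\to+\infty$.*
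2. *For every $\mathbf x\in X$ there is an $\mathbf x'\in X$ with*
$$C\mathbf x'=C\mathbf x,\qquad Q(\mathbf x')\le Q(\mathbf x),\qquad|\mathbf x'|\le M'(1+\|C\mathbf x\|_1).$$

PROOF. Assume the first alternative fails. Cover the polyhedron by cells, each obtained by prescribing a weak sign for every coordinate of $\mathbf x$ and of $C\mathbf x$. All bounds below are uniform over the cells. So it suffices to treat one cell $\{A'\mathbf x\ge\mathbf b'\}$ whose set $X'$ of mixed-integer points is nonempty. On vectors with the prescribed signs, $\|\mathbf x\|_1$ and $\|C\mathbf x\|_1$ are linear functions.

Write $f_2(\mathbf x)=\mathbf x^TH\mathbf x$ with $H$ symmetric, and consider the pointed cone

$$\Omega=\{\mathbf r:A'\mathbf r\ge\mathbf 0,\ C\mathbf r=\mathbf 0\}.$$

For each nonzero face $F$ of $\Omega$, including $\Omega$ itself if it is nonzero, let

$$\mu_F=\min\{\mathbf r^TH\mathbf r:\mathbf r\in F,\ \|\mathbf r\|_1=1\}.$$

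By (A), $\mu_F$ is short, and some positive multiple $\mathbf r_F$ of a minimizer is a short integer vector. In particular, every positive $\mu_F$ is at least $1/M_1$.

If some $\mu_F$ were negative, then $\mathbf r_F$ and any short point of $X'$ would give the first alternative. Suppose next that $\mu_F=0$ and that $\mathbf r_F^T\nabla Q(\mathbf y)<0$ for some $\mathbf y\in X'$. This expression is affine in $\mathbf y$, so by (C) it is negative at a short point of $X'$, and we again get the first alternative. Therefore all $\mu_F$ are nonnegative, and

$$Q(\mathbf y+t\mathbf r_F)\ge Q(\mathbf y)\qquad\text{whenever }\mu_F=0,\ \mathbf y\in X',\ t\ge0. \tag{6}$$

Now fix $\mathbf x\in X'$ and put $s=1+\|C\mathbf x\|_1$. We first find a small feasible point in the same slice. Apply (B) to the pointed cone $\{(\mathbf y,\tau):A'\mathbf y\ge\tau\mathbf b',\ \tau\ge0\}$ to write

$$(\mathbf x,1)=\sum_i\nu_i(\mathbf g_i,\tau_i),$$

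with at most $n+1$ short integer generators and $\nu_i\ge0$. The function $\tau+\|C\mathbf y\|_1$ is linear on this cone and is a nonnegative integer at each generator. So the coefficients of the generators where it is positive add up to at most $s$. The other generators have $\tau_i=0$ and $\mathbf g_i\in\Omega$. Let $\mathbf r$ be the sum of $\lfloor\nu_i\rfloor\mathbf g_i$ over these others. Then

$$\mathbf x=\mathbf x_0+\mathbf r,\qquad\mathbf x_0\in X',\qquad\mathbf r\in\Omega,\qquad|\mathbf x_0|\le M_2s .$$

Next we decompose $\mathbf r$. If $\mathbf r\neq\mathbf 0$ and the smallest face $F$ containing it has $\mu_F=0$, subtract the largest multiple of $\mathbf r_F$ that leaves it in $F$. This multiple is finite because $\Omega$ is pointed, and the remainder lies in a face of smaller dimension. After at most $n$ such steps we have

$$\mathbf r=\sum_j\lambda_j\mathbf r_{F_j}+\mathbf r',\qquad\lambda_j\ge0,\qquad\mu_{F_j}=0,$$

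where $\mathbf r'$ is zero or lies in a face with $\mu_F>0$. In both cases $\mathbf r'^TH\mathbf r'\ge|\mathbf r'|^2/M_1$. Define

$$\mathbf x_1=\mathbf x_0+\sum_j(\lambda_j-\lfloor\lambda_j\rfloor)\mathbf r_{F_j}+\mathbf r' .$$

This point lies in the cell and differs from $\mathbf x$ by an integer vector, so $\mathbf x_1\in X'$. We recover $\mathbf x$ from it by adding the vectors $\lfloor\lambda_j\rfloor\mathbf r_{F_j}$ one at a time, staying in $X'$. Hence $Q(\mathbf x_1)\le Q(\mathbf x)$ by (6). Also $C\mathbf x_1=C\mathbf x_0=C\mathbf x$.

If $Q(\mathbf x_0)\le Q(\mathbf x_1)$, take $\mathbf x'=\mathbf x_0$. Otherwise, since $|\mathbf x_1-\mathbf r'|\le M_3s$, expanding $Q$ gives

$$0>Q(\mathbf x_1)-Q(\mathbf x_0)\ge|\mathbf r'|^2/M_1-M_4s|\mathbf r'|-M_4s^2 .$$

This forces $|\mathbf r'|\le2M_1M_4s$, and we take $\mathbf x'=\mathbf x_1$. ∎

## 4 NP membership

Assume $X$ is nonempty. We show that the two alternatives of Claim 5 decide whether a minimum exists.

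Suppose the first alternative holds. Then $\mathbf x+t\mathbf r\in X$ for all integers $t\ge0$. By Claim 2,

$$f(\mathbf x+t\mathbf r)=p(\mathbf x)+Q(\mathbf x+t\mathbf r).$$

This polynomial in $t$ has degree one or two, short coefficients and a negative leading coefficient. It is therefore at most $K$ for some short integer $t\ge0$, which gives a short solution.

Suppose the second alternative holds. By (C), applied within an orthant, there is a short point $\mathbf x^\circ\in X$, and $f(\mathbf x^\circ)\le M_5$. Take any $\mathbf x\in X$ with $f(\mathbf x)\le f(\mathbf x^\circ)$, let $\mathbf x'$ be the point supplied by Claim 5, and put $\zeta=\|C\mathbf x\|_1$. Claim 2 gives $p(\mathbf x')=p(\mathbf x)$, so $f(\mathbf x')\le f(\mathbf x)$. Claim 4 and the bound on $|\mathbf x'|$ give

$$M_5\ge f(\mathbf x')\ge\zeta^3/M-M-M_6(1+\zeta)^2 .$$

So $\zeta$ has a moderate upper bound, and $|\mathbf x'|\le R$ for a moderate integer $R$ independent of $\mathbf x$. The infimum of $f$ over $X$ thus equals its infimum over the nonempty compact set $\{\mathbf x\in X:|\mathbf x|\le R\}$. Hence there is a global minimizer $\mathbf x^*$ with $|\mathbf x^*|\le R$.

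**Theorem 1** *Assume (F) with $d\ge2$, or (G). Every yes-instance of WCP$_2$ has a rational solution of length polynomial in $L$. Consequently the promise problem WCP$_2$ is* **NP***-complete.*

PROOF. Under the first alternative we have already found a short solution. Under the second, the integer coordinates of $\mathbf x^*$ are short. Substituting them leaves a quadratic program in the continuous variables, which has short data and attains its minimum. By (A) it has a short minimizer. This gives a short global minimizer of $f$ on $X$, whose value is at most $K$ in a yes-instance.

Since exponents are unary, a short point can be checked in polynomial time. Hardness was shown in Section 1. ∎

The argument preceding Theorem 1 placed no restriction on the continuous variables. It therefore also gives a quantitative Frank–Wolfe theorem.

**Theorem 2** *Let $f$ be weakly convex, let $J$ be arbitrary, and assume (F) or (G). Exactly one of the following holds.*

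*(a) The set $X$ is empty.*

*(b) The minimum of $f$ on $X$ is attained at a point of norm at most $2^{\mathrm{poly}(L)}$.*

*(c) There are a short $\mathbf x\in X$ and a short integer $\mathbf r$ with $A\mathbf r\ge\mathbf 0$ such that $f(\mathbf x+t\mathbf r)$ has degree at most two in $t$ and tends to $-\infty$ as $t\to+\infty$.*

PROOF. The cases exclude one another. For nonempty $X$, the first alternative of Claim 5 gives (c) and the second gives (b). ∎

It remains to classify WCP when continuous variables occur in terms of higher degree. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. The next theorem shows that the restriction to WCP$_2$ in Theorem 1 cannot be dropped unless $\exists\mathbb R=\mathbf{NP}$.

**Theorem 3** *Assume (F) or (G). For every yes-instance of WCP and every integer $\ell\ge1$, there is a rational $\mathbf x\in X$ of length polynomial in $L+\ell$ with $f(\mathbf x)\le K+2^{-\ell}$. The exact promise problem WCP is $\exists\mathbb R$-complete under (G), and under (F) for each $d\ge4$.*

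PROOF. We have shown that a yes-instance has a solution in a box $[-R,R]^n$ with $R$ a moderate integer. Fix its integer coordinates. The feasible points in the box with these coordinates form a polytope with short vertices, and the solution is a convex combination of at most $n+1$ of them. The gradient of $f$ has a moderate bound on the box. So rounding the multipliers to $\mathrm{poly}(L)+\ell$ bits, keeping them nonnegative with sum one, proves the first statement.

The same box lets us replace each integer variable by polynomially many binary digits, each a real variable satisfying $y^2=y$. Hence WCP is in $\exists\mathbb R$.

For hardness, Abrahamsen, Adamaszek and Miltzow [2022] proved that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ have a common solution in $[1/2,2]^n$. Let $h$ be the sum of the squared residuals. Its Hessian has quadratic entries, so we can compute a short integer $B$ with $\nabla^2h(\mathbf x)\succeq-B(1+|\mathbf x|^2)I$. Add a free variable $y$, put $\mathbf w=(\mathbf x,y)$, and let

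$$f(\mathbf w)=h(\mathbf x)+B(|\mathbf w|^2-4n)^2 .$$

The Hessian of the last term is at least $4B(|\mathbf w|^2-4n)I$, so (1) holds with $\rho=(16n+1)B$. The equations are solvable exactly when $f\le0$ somewhere on $[1/2,2]^n\times\mathbb R$. ∎

## 5 Long solutions when the negative curvature is unbounded

We now weaken (1) to

$$\nabla^2f(\mathbf w)\succeq-\rho\,(1+|\mathbf w|)^\epsilon I\qquad\text{for all }\mathbf w, \tag{7}$$

and show that no $\epsilon>0$ is small enough to preserve short solutions. The first step is a convex quartic whose minimum is negative but extremely close to zero. It uses the familiar device of repeated squaring, carried out on a circle.

**Claim 6.** *For each $k\ge1$ there is an integer polynomial $\psi$ of degree four in $2k$ variables, of length polynomial in $k$, such that $\nabla^2\psi\succeq I$ everywhere and $-3\cdot2^{-2^k}\le\min\psi<0$.*

PROOF. Identify $\mathbb R^2$ with $\mathbb C$, and write $\mathbf x=(v_1,\dots,v_k)$ with $v_j=\alpha_j+i\beta_j$. Let $\tau_j=2^{-2^{j-1}}$, and let $\mathbf x^*$ have coordinates $v_j^*=1/(1-i\tau_j)$. Since $\tau_j=\tau_{j-1}^2$, the following polynomials vanish at $\mathbf x^*$:

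$$e_j=|v_j|^2-\alpha_j,\qquad r_1=v_1-\tfrac{4+2i}5,\qquad r_j=v_j\big(\alpha_{j-1}-i(1-\alpha_{j-1})\big)-\alpha_{j-1}\quad(j\ge2).$$

At $\mathbf x^*$ we have $|\nabla e_j|=1$. The real Jacobian of $(r_1,\dots,r_k)$ there is block bidiagonal. Its diagonal blocks have inverses of norm at most $\sqrt2$, and its subdiagonal blocks have norm at most $3$. So its inverse has norm $2^{O(k)}$.

Let $h=\sum_j|r_j|^2$ and $s=|\mathbf x-\mathbf x^*|$. Then $\nabla^2h(\mathbf x^*)\succeq2cI$ with $c=2^{-O(k)}$. The entries of $\nabla^2h$ are quadratic, so for some $B_0=\mathrm{poly}(k)$ and the integer $B_1=\lceil B_0+B_0^2/(4c)\rceil$,

$$\nabla^2h(\mathbf x)\succeq\big(2c-B_0(s+s^2)\big)I\succeq(c-B_1s^2)I. \tag{8}$$

We offset the negative term by means of a small ellipsoid through $\mathbf x^*$. For $\lambda_1,\dots,\lambda_k\in\mathbb R^2$ let

$$q=\sum_{j=1}^k100^{k-j}\big(e_j+\langle\lambda_j,r_j\rangle\big).$$

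For every choice of the $\lambda_j$ we have $q(\mathbf x^*)=0$. The condition $\nabla q(\mathbf x^*)=\mathbf 0$ determines $\lambda_k,\dots,\lambda_1$ in turn. With $\lambda_{k+1}=0$, these satisfy $|\lambda_j|\le\sqrt2\,(1+0.03|\lambda_{j+1}|)\le2$. Round them to rationals with $O(k)$ bits, so that $|\lambda_j|\le3$ and $\gamma=|\nabla q(\mathbf x^*)|$ satisfies $4B_1100^k\gamma^2\le c/2$.

Put $y_j=10^{k-j}|v_j|$. The quadratic part of $q$ differs from $\sum y_j^2$ by at most

$$\tfrac{3\sqrt2}{10}\sum_{j\ge2} y_jy_{j-1}\le\tfrac12\sum_j y_j^2 .$$

Hence $I\preceq\nabla^2q\preceq100^kI$, and $q\ge s^2/2-\gamma s\ge s^2/4-\gamma^2$. It follows that

$$\nabla^2(q^2)\succeq2q\,\nabla^2q\succeq\big(s^2/2-2\cdot100^k\gamma^2\big)I .$$

Together with (8), this gives $\nabla^2(h+2B_1q^2)\succeq(c/2)I$.

Choose an integer $\Lambda\ge6/c$, of length polynomial in $k$, that clears all denominators, and set

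$$\psi=\Lambda(h+2B_1q^2)-\beta_k^2 .$$

Then $\nabla^2\psi\succeq I$. Let $t=\operatorname{Im}v_k^*\in(0,\tau_k]$. We have $\psi(\mathbf x^*)=-t^2<0$ and $|\nabla\psi(\mathbf x^*)|=2t$. Therefore $\psi\ge-t^2-2ts+s^2/2\ge-3t^2$ everywhere. ∎

**Claim 7.** *Let $\psi$ be a polynomial with $\psi\ge-1$, $\nabla^2\psi\succeq I$ and $|\nabla\psi(\mathbf x)|^2\le B(1+|\mathbf x|^6)$, where $B\ge1$. Let $N\ge8+12/\epsilon$ be an even integer. Then*

$$\Psi(\mathbf x,u)=u^2\psi(\mathbf x)+|\mathbf x|^N+1$$

*satisfies (7) with $\rho=14B$.*

PROOF. The Hessian form of $\Psi$ in a direction $(\boldsymbol\xi,\sigma)$ is at least

$$(u^2+|\mathbf x|^{N-2})|\boldsymbol\xi|^2-4|u|\,|\nabla\psi|\,|\boldsymbol\xi|\,|\sigma|-2\sigma^2 .$$

This settles the case $u=0$. For $u\ne0$, minimizing over $|\boldsymbol\xi|$ gives the lower bound

$$-\Big(2+4B+4B\,\frac{u^2|\mathbf x|^6}{u^2+|\mathbf x|^{N-2}}\Big)\sigma^2 .$$

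If $|\mathbf x|^{N-8}\ge u^2$, the fraction is at most $1$. Otherwise it is at most $|\mathbf x|^6\le|u|^{12/(N-8)}\le(1+|u|)^\epsilon$. ∎

**Theorem 4** *Fix $\epsilon>0$.*

*(a) For each $k\ge1$ there is an integer polynomial $f$ satisfying (7), with degree depending only on $\epsilon$ and with $f$ and $\rho$ of length polynomial in $k$, such that $f\le0$ has integer solutions and each has $\Omega(2^k)$ digits.*

*(b) Some polynomial satisfying (7) is bounded below on $\mathbb R^2$ and has no minimizer.*

*(c) For $\epsilon=1$, it is undecidable whether a quartic $f$ satisfying (7), with $\rho$ given, has an integer point with $f\le0$.*

PROOF. (a) Take $\psi$ from Claim 6 and $\Psi$ from Claim 7. In the variables $\mathbf z,\mathbf z',v,v'$ define

$$f=\Psi(\mathbf z+\sqrt2\,\mathbf z',\,v+\sqrt2\,v')+\Psi(\mathbf z-\sqrt2\,\mathbf z',\,v-\sqrt2\,v').$$

Its coefficients lie in $\mathbb Z[\sqrt2]$ and are fixed by conjugation, so they are integers. Its degree is $N$, and its length is polynomial in $k$. The two linear substitutions have norm at most $2$, so (7) holds with $\rho$ of length polynomial in $k$.

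Since $\mathbb Z[\sqrt2]$ is dense in $\mathbb R$, there are integer vectors $\mathbf z,\mathbf z'$ with $\psi(\mathbf z+\sqrt2\,\mathbf z')<0$. Fix them and let $v+\sqrt2\,v'=(1+\sqrt2)^j$. As $j\to\infty$ the conjugate $v-\sqrt2\,v'$ tends to zero, so $f\to-\infty$. Thus integer solutions exist.

On the other hand, Claim 6 gives

$$f\ge2-3\cdot2^{-2^k}(2v^2+4v'^2).$$

So every solution has $v^2+2v'^2\ge2^{2^k}/3$.

(b) Apply Claim 7 to $\psi(x)=x^2$ and add the quadratic $-2xu$. The result is $(xu-1)^2+x^N$. It is positive everywhere and tends to zero along $u=1/x$ as $x\to0$.

(c) It is undecidable whether a sum $h$ of squares of integer quadratics has an integer zero (Matiyasevich [1993]). Compute an integer $B\ge1$ with $\nabla^2h(\mathbf x)\succeq-B(1+|\mathbf x|^2)I$, and put

$$f(\mathbf x,u)=h(\mathbf x)+B(u-|\mathbf x|^2)^2 .$$

The Hessian of the last term is a positive semidefinite matrix plus $4B(|\mathbf x|^2-u)$ times the identity on the $\mathbf x$ block. Hence $\nabla^2f\succeq-B(1+4|u|)I$, and (7) holds with $\epsilon=1$ and $\rho=4B$. There is an integer point with $f\le0$ exactly when $h$ has an integer zero. ∎

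Finally, the norm bound in Theorem 2 does need one of the conventions (F) and (G). Let $p_1,\dots,p_n$ be the first $n$ primes and $P$ their product. By the Chinese remainder theorem there are integers $a_j\in[p_j,2p_j)$ for which $k=\sum_j a_j/p_j+1/P$ is an integer. Put

$$S=\sum_jx_j^{2p_j},\qquad f=S^k-2n^k\prod_jx_j^{2a_j}.$$

The Hessian of $S^k$ is at least $S^{k-1}\operatorname{diag}(x_j^{2p_j-2})$. The $(i,j)$ entry of the Hessian of the product is $O(|x_i|^{p_i-1}|x_j|^{p_j-1}S^{k-1-1/P})$. So $\nabla^2f\succeq0$ outside a compact set, and $f$ is weakly convex. It also tends to $+\infty$ with $|\mathbf x|$, so it has a minimizer.

At a point where every $x_j^{2p_j}$ equals $(3/2)^P$, the value of $f$ is $-n^k(3/2)^{kP}/3$. Every minimizer therefore has $\log|\mathbf x|\ge P/\mathrm{poly}(n)$ for large $n$. Since $k\le2n$, the expanded polynomial has length $L=2^{O(n)}$, whereas $P\ge n!$. Thus $\log|\mathbf x|$ is not bounded by any polynomial in $L$.
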